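# An optimal separation between quantum and classical generative models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A basic question in quantum machine learning is how far a quantum generative model can be from every classical one. Gao, Zhang and Duan showed that their model cannot be matched by factor graphs to multiplicative error unless the polynomial hierarchy collapses. Later results reach a small constant total variation distance, but rest on average-case conjectures. Here we prove an optimal separation from a worst-case assumption, that QMA is not contained in the polynomial hierarchy. We construct polynomial-size quantum generative models on $n$ visible bits whose distance from every polynomial-size factor graph is at least $1-\mathrm{poly}(n)2^{-n/2}$, and others whose Kullback–Leibler divergence from every such graph is at least $n-2\log^2 n$ bits. No distribution can exceed $1-2^{-n/2}$ or $n$, respectively. If BQP is not contained in the polynomial hierarchy, we also obtain distance $1-2^{-n^{1-\epsilon}}$ for distributions that a quantum computer samples efficiently.

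---

Generative models describe data by a probability distribution, and most classical models in use reduce to factor graphs. Gao, Zhang and Duan [1] introduced a quantum generative model (QGM) that contains factor graphs as a special case. Their separation theorem (Theorem 2 of [1]) states that, unless the polynomial hierarchy (PH) collapses, no polynomial-size factor graph reproduces every probability of a certain QGM to relative error below $1/2$. This leaves room for a classical model that errs only on exponentially rare outcomes, which no feasible number of samples would reveal.

Two lines of work go further. Unconditional separations are known against restricted models, such as hidden Markov models [2]. For general classical samplers, Bremner, Montanaro and Shepherd [3] obtained hardness at a small constant total variation distance from an average-case conjecture. The strongest results we know against non-uniform models are those of Kurkin, Molteni and Dunjko [4]. They exclude sampling circuits at distance $1/2000$ under the conjecture of [3] and the non-collapse of PH, and give related results under other average-case assumptions.

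In this paper we improve the separation in two respects. We raise the distance to its largest possible value, and we show that no average-case assumption is needed. It suffices that $\mathsf{QMA}\not\subseteq\mathsf{PH}$. This follows from the standard conjecture $\mathsf{BQP}\not\subseteq\mathsf{PH}$, which holds relative to an oracle [5].

The intuition is as follows. Describe a quantum state by its overlaps with quadratic phase states. These overlaps are almost never large, and a quantum gate combines only a constant number of them at a time. If small classical circuits approximated them on average, a prover could send such circuits and a verifier could check a whole quantum computation by sampling. Worst-case hardness therefore gives a quantum amplitude that is both well bounded and hard on average. We turn this amplitude into a set that looks random to all small factor graphs, and we place a QGM on that set. Gate-by-gate checking of classical state descriptions appears in [6], and a related idea in [7]. The second step draws on [8–10], where, in contrast, the object constructed costs more than the circuits it defeats.

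We first fix the models. A *factor graph of size $s$* has at most $s$ binary variables and at most $s$ entries in all its factor tables together. The entries are arbitrary non-negative reals. Each variable is visible, hidden (summed over) or clamped (conditioned on), and $p$ denotes the normalized distribution of the visible ones. This covers Boltzmann machines, Bayesian networks and all randomized Boolean circuits.

A QGM [1] is a state $M_1\otimes\cdots\otimes M_m|G\rangle$, where $|G\rangle$ is a graph state and the $M_i$ are invertible $2\times2$ matrices. Its distribution $q$ is obtained by normalizing and measuring $n$ visible qubits in the computational basis. Logarithms are to base 2. We compare the two models by the Kullback–Leibler divergence $D(q\|p)$ and by the overlap
$$\mathrm{ov}(p,q)=\sum_v\min\{p(v),q(v)\}=1-d_{\rm TV}(p,q).$$

A *gap function of size $m$* is a sum $g(v)=\sum_w C(v,w)$, where $C$ is a circuit of size at most $m$ with values in $\{-1,0,1\}$. Polynomial-size gap functions include all efficiently computable integer functions. They are closed under exponentially long sums and polynomially long products [11]. Our first theorem is a form of the known link between graph states and postselection [1,12].

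**Theorem 1.** *Let $q_0$ be proportional to $g^2$ for a nonzero gap function $g$ of size $m$, or let $q_0$ be the output distribution of a size-$m$ circuit of $H$, $T$ and controlled-$Z$ gates. For every $R$, some QGM with $\mathrm{poly}(m)$ qubits, on a graph of degree at most three, is within total variation distance $2^{-R}$ of $q_0$.*

**Proof of Theorem 1:** For a gap function, prepare the uniform superposition over $(v,w)$. Reversibly apply the sign of $C(v,w)$ and flag whether $C(v,w)\ne0$. Postselect on the flag, and project $w$ on $\langle+|$. The result is proportional to $\sum_v g(v)|v\rangle$, and the three gates implement this circuit exactly. So in both cases we have a circuit on inputs $|+\rangle$ whose output wires are measured, discarded, or projected on $\langle+|$.

The Hadamard gates cut each wire into segments. Insert pairs $HH$ so that each segment meets at most one $T$ or controlled-$Z$ gate. Let $G$ have one vertex per segment, with edges between consecutive segments and between segments that share a controlled-$Z$. Its degree is at most three.

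The sum over paths of the circuit is, up to a constant, $|G\rangle$ with $\langle0|H$ applied to each internal or projected segment, or $\langle0|HT$ if that segment carries a $T$ gate. Phases on the remaining segments do not affect the distribution. Take $M_i=\mathrm{diag}(1,\varepsilon)H$ or $\mathrm{diag}(1,\varepsilon)HT$ on the former qubits and $M_i=I$ on the rest. The all-zero outcome on the former has weight at least $2^{-\mathrm{poly}(m)}$, and all other outcomes together have weight at most $\varepsilon^2$. Choosing $\varepsilon=2^{-R-\mathrm{poly}(m)}$ completes the proof. ∎

A *$\Sigma_j$-circuit* is a Boolean circuit with oracle gates for a complete problem of the $j$-th level of PH. We treat QMA and BQP as promise classes. Our main result holds under **any one** of the following assumptions.

- **(A)** $\mathsf{QMA}\not\subseteq\mathsf{PH}$.
- **(B)** PH does not collapse, and Conjecture 3 of [3] holds: it is #P-hard to approximate $\big(\sum_z(-1)^{f(z)}\big)^2$ to relative error $1/4+o(1)$ on a $1/24$ fraction of the cubic polynomials $f$ over $\mathbb F_2$.
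- **(C)** PH does not collapse on average: for some constant $b\ge1$, some language in PH has no polynomial-size $\Sigma_3$-circuits that are correct on all but an $\ell^{-b}$ fraction of the inputs of each length $\ell$.

**Theorem 2.** *Assume (A), (B) or (C). There are a constant $c$, an infinite set of lengths $n$, and bounds $s_n=n^{\omega(1)}$ on this set, with the following property. For each such $n$ and each $1\le k<n$ there is a QGM $q$ with $n$ visible qubits, at most $n^c$ qubits in total and degree at most three, such that every factor graph $p$ of size $s\le s_n$ satisfies*
$$\mathrm{ov}(p,q)\le s^c\,\big(2^{-k}+2^{k-n}\big).\tag{1}$$
*In particular, $k=\lfloor n/2\rfloor$ gives $d_{\rm TV}(p,q)\ge1-3s^c2^{-n/2}$. For $k=\lceil\log^2n\rceil$, every such $p$ also satisfies*
$$D(q\|p)\ge n-2\log^2n .\tag{2}$$

The proof is in the Supplementary Material. Both bounds are optimal, even among all distributions. Let $q$ be arbitrary and $\mu=\max_vq(v)$. A point mass has overlap $\mu$ with $q$, and the uniform distribution has overlap at least $2^{-n}/\mu$. So some factor graph of size $2n$ always has overlap at least $2^{-n/2}$. The uniform distribution also always achieves $D(q\|p)\le n$.

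The models in Theorem 2 use strongly non-unitary matrices, and we do not claim that they can be prepared efficiently. A slightly weaker separation holds for distributions that can be sampled efficiently.

**Theorem 3.** *Assume $\mathsf{BQP}\not\subseteq\mathsf{PH}$ and let $\epsilon>0$. For infinitely many $n$ there is a quantum circuit of size $\mathrm{poly}(n)$, without postselection, whose output distribution $q$ on $n$ bits satisfies $\mathrm{ov}(p,q)\le2^{-n^{1-\epsilon}}$ for every factor graph $p$ of size at most $s_n$, where $s_n=n^{\omega(1)}$.*

By Theorem 1, polynomial-size QGMs represent these distributions to any accuracy. The conclusions of Theorems 2 and 3 each imply that of [1], since relative error below $1/2$ forces overlap above $1/2$. The hypotheses differ: we do not derive our bounds from the worst-case non-collapse of PH alone. Our models are also non-uniform, as they contain a hard-wired instance or seed.

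To conclude, a quantum generative model can be essentially as far from all efficient classical models as any distribution can be, and a worst-case assumption suffices to show it. Because the obstruction is one of representation, neither more data nor a better training algorithm removes it. It remains open whether the optimal bounds hold for efficiently preparable models under a worst-case assumption.

---

# Supplementary Material

We show that factor graphs can be evaluated with an NP oracle, obtain a hard amplitude from each assumption, and convert it into a pseudorandom set. We then prove Theorems 2 and 3. Length parameters are taken sufficiently large throughout. Textbook facts are in [13].

We use Stockmeyer's theorem [14] in its relativized form, with the coins fixed. If $C$ is a $\Sigma_j$-circuit of size $m$ and $N(u)=\#\{w:C(u,w)=1\}$, then a $\Sigma_{j+1}$-circuit of size $\mathrm{poly}(m,K)$ outputs, for every $u$, a number between $N(u)$ and $(1+1/K)N(u)$. Here $j=0$ means no oracle.

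## Evaluation of factor graphs with arbitrary weights

**Lemma 1.** *Let $p$ be a factor graph of size $s$ and let $0<\delta\le1$. A $\Sigma_1$-circuit of size $\mathrm{poly}(s,1/\delta)$ computes a function $P$ with $P(v)\ge p(v)$ for all $v$ and $\sum_vP(v)\le1+\delta$.*

*Proof.* Call an assignment $\omega$ of all variables admissible if it respects the clamped values and uses no zero entry. Let $\lambda$ list the logarithms of the nonzero entries. The weight of an admissible $\omega$ is $2^{\langle\lambda,\alpha(\omega)\rangle}$, where the 0/1 vector $\alpha(\omega)$ marks the entries used. Fix $\omega^*$ of largest weight and put $\Delta_\lambda(\omega)=\langle\lambda,\alpha(\omega)-\alpha(\omega^*)\rangle\le0$. Then
$$p(v)=Z^{-1}\sum_{\omega\to v}2^{\Delta_\lambda(\omega)},\qquad Z\ge1,$$
where the sum runs over admissible assignments with visible part $v$.

Let $K=\lceil20/\delta\rceil$ and $R=s+\lceil\log K\rceil$. For each admissible $\omega$ we constrain an unknown vector $\lambda'$. If $\Delta_\lambda(\omega)<-R$, we require $\Delta_{\lambda'}(\omega)\le-R$. Otherwise we require $\Delta_{\lambda'}(\omega)\in[i/K,(i+1)/K]$, where $i=\lfloor K\Delta_\lambda(\omega)\rfloor$. The vector $\lambda$ satisfies these constraints.

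A feasible rational linear system has a solution whose bit length is polynomial in the dimension and the bit length of a single inequality, whatever the number of inequalities [15, Chapter 10]. Hard-wire such a $\lambda'$. A circuit of size $\mathrm{poly}(s,K)$ then computes an integer $W(\omega)$ within 1 of $2^{R+\Delta_{\lambda'}(\omega)}+2$, and
$$(1-1/K)2^{\Delta_\lambda(\omega)}\le2^{-R}W(\omega)\le(1+1/K)2^{\Delta_\lambda(\omega)}+4\cdot2^{-R}.$$
Summed over at most $2^s$ assignments, the right side is at most $(1+5/K)Z$.

Estimate the count $\sum_{\omega\to v}W(\omega)$ by Stockmeyer's theorem. Multiply by a hard-wired rational that is between $1$ and $1+1/K$ times $[(1-1/K)2^RZ]^{-1}$. The result $P$ satisfies $P\ge p$ and $\sum_vP(v)\le(1+1/K)^2(1+5/K)/(1-1/K)\le1+\delta$. ∎

## Verification of quantum computation from average-case overlaps

Let $f$ be a uniformly random multilinear polynomial of degree at most two in $z\in\mathbb F_2^\nu$. It has $\ell=1+\nu+\binom\nu2$ coefficients. For a real function $F$ of $f$ put $\|F\|^2=\mathbb E_fF(f)^2$. For a real $\nu$-qubit vector $\psi$ define
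$$\hat\psi(f)=\sum_z(-1)^{f(z)}\psi(z).$$
Such overlaps are used for norm estimation in [16]. The use of self-dual codes to compute their moments is familiar from [17].

**Lemma 2.** *For a unit vector $\psi$ we have $\|\hat\psi\|=1$, and $\mathbb E_f\hat\psi(f)^{2j}\le2^{2j^2}$ for all $j\ge1$. Hence $\Pr_f[|\hat\psi(f)|>\ell]\le\ell^{-\omega(1)}$, uniformly in $\psi$.*

*Proof.* The first claim follows by averaging over the linear coefficients. For the second, expand the power as a sum over $2j\times\nu$ binary matrices with rows $z^{(1)},\dots,z^{(2j)}$. A matrix survives the average only if its columns are orthogonal to each other and to themselves. They then span a self-orthogonal code of even length, which extends to a self-dual code. There are at most $2^{2j^2}$ self-dual codes, since each is spanned by $j$ vectors.

In a self-dual code, the complement of an information set is an information set. So among the matrices with columns in a given code, some $j$ rows range freely and the other $j$ rows are a bijective function of them. By Cauchy–Schwarz, the sum of $\prod_i|\psi(z^{(i)})|$ over these matrices is at most 1. This gives the moment bound, and Markov's inequality gives the tail bound. ∎

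Call $F$ *odd* if $F(f+1)=-F(f)$. On odd functions define
$$(\tilde X_iF)(f)=F\big(f(\cdot+e_i)\big),\qquad(\tilde Z_iF)(f)=F(f+z_i).$$
These are orthogonal involutions. They all commute, except that $\tilde X_i\tilde Z_i=-\tilde Z_i\tilde X_i$. Products of the Pauli matrices $X_i,Z_i$ form a basis of the real $2^\nu\times2^\nu$ matrices. By linear extension we get a unital homomorphism $U\mapsto\tilde U$ that respects transposes. It has three properties.

- It preserves orthogonal matrices and orthogonal projectors. Also $\|\tilde U\|\le\|U\|$, because $\|U\|^2I-U^{\mathsf T}U$ has the form $V^{\mathsf T}V$.
- It satisfies $\tilde U\hat\psi=\widehat{U\psi}$, as one checks on $X_i$ and $Z_i$.
- If $U$ acts on at most three qubits, $(\tilde UF)(f)$ is a linear combination of at most 64 values of $F$.

The operators act on *all* odd functions. A verifier therefore never has to test that a function has the form $\hat\psi$.

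Fix a problem in QMA. We may take its verifier to use Hadamard, Toffoli and NOT gates, with completeness $0.99$ and soundness $0.01$ [18]. On a given instance write the verifier as $U=U_L\cdots U_1$ on $\nu$ qubits. Add idle ancillas so that $\nu$ exceeds both $L$ and the instance length. Let $\Pi_0$ project on all ancillas being zero, and let $\Pi_1$ project on acceptance. A *history* is a sequence of real unit vectors $\psi_i=U_i\cdots U_1\psi_0$ with $\Pi_0\psi_0=\psi_0$ and $\|\Pi_1\psi_L\|^2\ge0.97$.

**Lemma 3.** *Suppose every yes-instance has a history in which each $\hat\psi_i/\ell$ is approximated within $2\ell^{-16}$, on all but an $\ell^{-16}$ fraction of inputs, by a $\Sigma_3$-circuit of size at most a fixed polynomial in $\ell$. Then the problem is in PH.*

*Proof.* Merlin sends $L+1$ circuits. Arthur multiplies their outputs by $\ell$, clips them to $[-\ell,\ell]$, and takes odd parts $(F(f)-F(f+1))/2$. Call the results $F_0,\dots,F_L$. Using a $\Sigma_3$ oracle and polynomially many samples of $f$, he estimates the left sides below. With high probability all estimates are within $\ell^{-5}$. He accepts if the estimates satisfy
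$$\|F_i-\tilde U_iF_{i-1}\|^2\le\ell^{-4},\quad\|\tfrac12(1-\tilde Z_j)F_0\|^2\le\ell^{-4},\quad\|F_0\|^2\le2,\quad\|\tilde\Pi_1F_L\|^2\ge\tfrac12$$
for every gate $i$ and every ancilla $j$.

For completeness, consider the inputs where an honest circuit fails or $|\hat\psi_i|>\ell$. They have measure $\mu\le2\ell^{-16}$. The fourth moment in Lemma 2 gives
$$\|F_i-\hat\psi_i\|\le2\ell^{-15}+\ell\sqrt\mu+(2^8\mu)^{1/4}=O(\ell^{-4}),$$
since taking the odd part does not increase this distance. All tests then pass.

For soundness, $\|\Pi_1U\Pi_0\|\le0.1$ on a no-instance. Suppose the estimates are accurate and the first three kinds of test pass. Then $\|F_L-\tilde UF_0\|\le2L\ell^{-2}$, $\|(1-\tilde\Pi_0)F_0\|\le2\nu\ell^{-2}$ and $\|F_0\|\le2$. Hence $\|\tilde\Pi_1F_L\|\le0.2+4/\ell$, and the last test fails.

The problem is therefore in $\mathsf{MA}^{\Sigma_3^p}\subseteq\Sigma_5^p$. ∎

## Hard amplitudes

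**Definition.** A *hard amplitude* is a sequence $a_\ell=g_\ell/N_\ell$ of functions on $\{0,1\}^\ell$, where $g_\ell$ is a gap function of size $\mathrm{poly}(\ell)$ and $N_\ell$ is a positive integer of $\mathrm{poly}(\ell)$ bits, such that:

- (i) $\beta_\ell:=\Pr_u[|a_\ell(u)|>1]\le\ell^{-\omega(1)}$;
- (ii) for some constant $b$, no polynomial-size $\Sigma_3$-circuits approximate $a_\ell$ within $\ell^{-b}$ on all but an $\ell^{-b}$ fraction of inputs for every $\ell$.

**Lemma 4.** *Each of (A), (B) and (C) implies that a hard amplitude exists.*

*Proof.* We set $a_\ell=0$ at lengths not otherwise specified.

(A) Take a QMA problem outside PH. We first find a witness with gap-function entries by the power method, as in the proof of $\mathsf{QMA}\subseteq\mathsf{PP}$ in [19]. On a yes-instance, $V=\Pi_0U^{\mathsf T}\Pi_1U\Pi_0$ is positive semidefinite with top eigenvalue at least $0.99$. Some basis vector $|z\rangle$ has squared overlap at least $2^{-\nu}$ with a top eigenvector. Let $\psi_0$ be the normalization of $V^{100\nu}|z\rangle$. Its weight on eigenvalues below $0.98$ is at most $2^\nu(98/99)^{200\nu}=o(1)$, so it starts a history.

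The matrix $\sqrt2H$ has integer entries. Summing over paths therefore gives $\psi_i=\gamma_i/\|\gamma_i\|$ for a gap function $\gamma_i$ of size $\mathrm{poly}(\nu)$, and $\hat\gamma_i$ is again a gap function. The function
$$2^\ell\hat\gamma_i\big/\big\lceil2^\ell\ell\|\gamma_i\|\big\rceil$$
equals $\hat\psi_i/\ell$ times a number in $[1-2^{-\ell},1]$. It satisfies (i) by Lemma 2. It differs from $\hat\psi_i/\ell$ by at most $2^{\nu/2-\ell}\le\ell^{-16}$.

For each $\ell$ there are finitely many pairs of a yes-instance and an index $i$. Let $a_\ell$ be the function that needs the largest approximating circuit, with $b=16$. If (ii) failed, Lemma 3 would put the problem in PH.

(B) Let the $\ell$ input bits list the coefficients of a cubic polynomial $f$ in $\nu$ variables. Put $g(f)=\sum_z(-1)^{f(z)}$ and $N_\ell=\ell2^{\lceil\nu/2\rceil}$. Fix the degree-three part $f_3$ and apply Lemma 2 to $\psi(z)=2^{-\nu/2}(-1)^{f_3(z)}$. This gives (i).

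By [3], $g(f)^2\ge2^{\nu-1}$ for at least a $1/12$ fraction of $f$. If (ii) failed for $b=2$, polynomial-size $\Sigma_3$-circuits would approximate $g^2$ to relative error $o(1)$ on a $1/12-o(1)$ fraction. The conjecture would give $\mathsf P^{\#\mathsf P}$ polynomial-size $\Sigma_j$-circuits for a fixed $j$. PH would then collapse, by Toda's theorem and the relativized Karp–Lipton theorem.

(C) It suffices to show that the indicator of a language in PH is a polynomial-size gap function, and to take $N_\ell=1$. This is known [20], and we recall the proof. Suppose $R(u,w)\in\{0,1\}$ is a gap function. By the Valiant–Vazirani lemma, a suitable random affine subspace meets a given nonempty subset of $\{0,1\}^m$ in exactly one point with probability $\Omega(1/m)$. By a union bound over $u$, polynomially many fixed subspaces $V_i$ achieve this for every nonempty witness set. Then
$$1-\prod_i\Big(1-\sum_{w\in V_i}R(u,w)\Big)$$
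is the indicator of $\exists w\,R(u,w)$. Negation is $1-R$. Induction over the constant number of quantifiers finishes the proof. ∎

## A pseudorandom set from a hard amplitude

Fix a hard amplitude and write $a=a_n$. For $u\in\{0,1\}^n$ and $\tau\in\{-1+(2i+1)2^{-n}:0\le i<2^n\}$, let $\varphi(u,\tau)$ be 1 if $a(u)>\tau$ and 0 otherwise.

**Lemma 5.** *On an infinite set of lengths $n$ there are integers $t=n^{\omega(1)}$, with $\log t\le\log^{3/2}n$, such that the following holds. For every $1\le k<n$ and $r=n-k$ there is a function $h:\{0,1\}^k\to\{0,1\}^r$ with graph $\mathcal T=\{(x,h(x))\}$ such that:*

1. *If $S\subseteq\{0,1\}^n$ is accepted by a $\Sigma_1$-circuit described by $\sigma$ bits, where $n\le\sigma\le t$, then*
$$|S\cap\mathcal T|\le2\sigma+32\,|S|\,2^{-r}.\tag{S1}$$
2. *We have $h(x)=\Phi\big(\varphi(u_1,\tau_1),\dots,\varphi(u_J,\tau_J)\big)$ with $J=\mathrm{poly}(n)$, where $\Phi$ and the maps $x\mapsto(u_j,\tau_j)$ have ordinary circuits of size $\mathrm{poly}(n)$.*
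3. *For all $x$ and $j$, $|a(u_j)|\le1$. For at least half of the $x$, all $j$ satisfy $|a(u_j)-\tau_j|\ge\rho:=1/(100J)$.*

*The polynomial bounds do not depend on $t$ or $k$.*

*Proof.* **Step 1: $\varphi$ is mildly hard.** Put $\delta=n^{-2b}/100$. Let $\mathcal S(n)$ be the least size of a $\Sigma_3$-circuit that computes $\varphi$ on all but a $\delta$ fraction of inputs. For all but an $n^{-b}/10$ fraction of $u$, such a circuit errs on at most an $n^{-b}/10$ fraction of $\tau$.

If $|a(u)|\le1$, then $\mathbb E_\tau\varphi(u,\tau)$ is within $2^{-n}$ of $(1+a(u))/2$. By Hoeffding's inequality and a union bound, polynomially many fixed values of $\tau$ estimate the circuit's mean within $n^{-b}/10$ for every $u$. This approximates $a$ within $n^{-b}$ outside a fraction $n^{-b}/10+\beta_n\le n^{-b}$ of inputs. By (ii), $\mathcal S(n)=n^{\omega(1)}$ on an infinite set of lengths. On this set put
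$$t=\Big\lfloor\min\big\{\mathcal S(n)^{1/c_0},\ \beta_n^{-1/c_0},\ 2^{\log^{3/2}n}\big\}\Big\rfloor .$$
Here $c_0$ is a constant larger than all the exponents written $O(1)$ below. These depend only on $b$, because $t\ge n$.

**Step 2: a random table works.** We use Siegel's hashing construction [21] with the expanders of Guruswami, Umans and Vadhan [22]. They give a map $\Gamma:\{0,1\}^n\times[D]\to[M]$, computable in time $\mathrm{poly}(n)$, with $D=\mathrm{poly}(n)$ and $M\le D^2t^2$. Every set $X$ of at most $t$ strings has at least $\frac34D|X|$ neighbors.

Pad $x$ with zeros to length $n$. For a table $Y$ of $M$ strings of length $r$, define
$$h_Y(x)=\bigoplus_{i\in[D]}Y_{\Gamma(x,i)},$$
and let $\mathcal T_Y$ be its graph. Every nonempty set of at most $t$ strings has a neighbor that is hit exactly once. So for uniform $Y$ the values $h_Y(x)$ are uniform and $t$-wise independent.

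Fix $S$ and $\sigma\le t$. The count $I=|S\cap\mathcal T_Y|$ is a sum of $t$-wise independent indicators, with mean $\mu=|S|2^{-r}$. Hence $\mathbb E[I(I-1)\cdots(I-\sigma+1)]\le\mu^\sigma$, which gives $\Pr[I\ge\sigma+8\mu]\le8^{-\sigma}$. Sum over the $2^\sigma$ descriptions and over $n\le\sigma\le t$. With probability at least $0.99$, every set in part 1 has $I<\sigma+8\mu$.

**Step 3: good tables can be recognized.** Given $Y$ and a description of $S$, Stockmeyer's theorem provides $\Sigma_2$-circuits of size $t^{O(1)}$ that output $I'\in[I,2I]$ and $\mu'\in[\mu,2\mu]$. Consider the test that accepts $Y$ if $I'<2\sigma+16\mu'$ for all descriptions with $n\le\sigma\le t$. It is a $\Sigma_3$-circuit of size $t^{O(1)}$. It accepts a uniform table with probability at least $0.99$, and every table it accepts satisfies (S1).

**Step 4: a good table with a short seed.** The table has $\Lambda=Mr=t^{O(1)}$ bits. Let $\varphi'$ be the XOR of $w=\lceil n/\delta\rceil$ copies of $\varphi$ on disjoint inputs, a function of $m=2nw$ bits.

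Identify each index $i\in[\Lambda]$ with a polynomial of degree below $\lceil\log\Lambda\rceil$ with 0/1 coefficients, over a prime field $\mathbb F$ with $m\le|\mathbb F|\le2m$. Let $E_i\subseteq[m]\times\mathbb F$ be its graph on $m$ fixed points. These sets have size $m$ and pairwise intersections at most $\log\Lambda$. Each $E_i$ is computable from $i$ in time $\mathrm{poly}(n)$. For a uniform seed $\zeta\in\{0,1\}^{[m]\times\mathbb F}$, let bit $i$ of the table be $\varphi'(\zeta|_{E_i})$.

Suppose the test accepted this table with probability below $0.74$. We apply two standard results, both of which relativize [10].

- By the Nisan–Wigderson theorem [23], a distinguisher of size $t^{O(1)}$ and advantage $1/4$ gives a $\Sigma_3$-circuit of size $t^{O(1)}$ that computes $\varphi'$ on a $\frac12+\frac1{4\Lambda}$ fraction of inputs.
- By Yao's XOR lemma [24], since $(1-\delta)^w\le e^{-n}=o(1/\Lambda)$, this gives a $\Sigma_3$-circuit of size $t^{O(1)}$ that computes $\varphi$ on all but a $\delta$ fraction of inputs.

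This contradicts $\mathcal S(n)\ge t^{c_0}$. So part 1 holds for at least a $0.74$ fraction of seeds.

**Step 5: choosing the seed.** With the seed hard-wired, part 2 holds with $J=Drw$. Each pair $(u,\tau)$ used in the table is a fixed subsequence of the seed, and so is uniform. The probability that any of them has $|a(u)|>1$ is at most $\Lambda w\beta_n\le0.01$.

A uniform pair has $|a(u)-\tau|<\rho$ with probability at most $\rho+2^{-n}$. So the expected fraction of $x$ that use such a pair is at most $0.02$, and this fraction exceeds $1/2$ with probability at most $0.04$. Since $0.74>0.01+0.04$, some seed satisfies all three parts. ∎

## Proof of Theorem 2

Lemma 4 gives a hard amplitude. Take $h$ from Lemma 5 and put $\theta_j=a(u_j)-\tau_j$. By part 3, $\theta_j\in[-2,2]$ for every $x$ and $j$.

First, we construct the QGM. Define the polynomial
$$B(\theta)=\Pr\big[\mathrm{Bin}(d,\tfrac12+\tfrac\theta4)\ge d(\tfrac12+\tfrac\rho8)\big],$$
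where $d=\mathrm{poly}(n)$ is chosen so that $\eta:=e^{-d\rho^2/32}\le2^{-J-3n}$. On $[-2,2]$ it takes values in $[0,1]$. By Hoeffding's inequality, it is at most $\eta$ on $[-2,0]$ and at least $1-\eta$ on $[\rho,2]$. Put $B_1(\theta)=B(\theta)$, $B_0(\theta)=B(-\theta)$ and
$$\Psi(x,y)=\sum_{e\in\{0,1\}^J:\ \Phi(e)=y}\ \prod_{j=1}^JB_{e_j}(\theta_j).$$

Each of $\frac12\pm\frac{\theta_j}4$ is a gap function divided by $2^{n+2}N_n$. Each $B_{e_j}(\theta_j)$ is a sum, over outcomes of $d$ coin tosses, of products of $d$ such factors. So $(2^{n+2}N_n)^{dJ}\Psi$ is a gap function of size $\mathrm{poly}(n)$.

Every term of $\Psi$ lies in $[0,1]$. A term with $e_j\ne\varphi(u_j,\tau_j)$ for some $j$ is at most $\eta$, so these terms total at most $2^{-3n}$. The remaining term occurs only for $y=h(x)$, and it is at least $1-J\eta$ for at least half of the $x$. Therefore $\Psi\le1+2^{-3n}$ everywhere, $\Psi\le2^{-3n}$ outside $\mathcal T$, and $\sum\Psi^2\ge(1-o(1))2^{k-1}$. Theorem 1 with $R=3n$ gives a QGM with $\mathrm{poly}(n)$ qubits and
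$$q(v)\le3\cdot2^{-k}\ \text{ for all }v,\qquad q(\{0,1\}^n\setminus\mathcal T)\le2^{-2n}.\tag{S2}$$

Second, we bound the overlap. Let $p$ have size $s$, so that $s\ge n$. Take $P$ from Lemma 1 with $\delta=1$, and for $0\le j\le n$ put $S_j=\{v:P(v)>2^{-j}\}$. Then $|S_j|\le2^{j+1}$, and $S_j$ has a $\Sigma_1$-circuit described by $\sigma=s^{c_1}$ bits, for an absolute integer $c_1$. Set $s_n=t^{1/c_1}$. For $s\le s_n$, (S1) gives
$$|S_j\cap\mathcal T|\le2\sigma+64\cdot2^{j-r}.\tag{S3}$$

We bound $\min\{p,q\}$ by $q$ outside $\mathcal T$ and on $S_k$. We bound it by $2^{1-j}$ on $S_j\setminus S_{j-1}$ for $k<j\le n$, and by $2^{-n}$ on the rest of $\mathcal T$. Then
$$\begin{aligned}\mathrm{ov}(p,q)&\le2^{-2n}+3\cdot2^{-k}|S_k\cap\mathcal T|+\sum_{j=k+1}^n2^{1-j}|S_j\cap\mathcal T|+2^{k-n}\\&\le10\,\sigma\,2^{-k}+(128n+194)\,2^{k-n}.\end{aligned}$$
This proves (1).

Finally, let $k=\lceil\log^2n\rceil$ and $j=n-\lceil\log n\rceil$. By (S2), (S3) and $\log\sigma\le\log^{3/2}n$,
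$$q(S_j)\le2^{-2n}+6\sigma2^{-k}+192\cdot2^{j-n}=O(1/n).$$
Outside $S_j$ we have $-\log p(v)\ge j$, and everywhere $-\log p(v)\ge0$. Hence $\mathbb E_q[-\log p]\ge n-\log n-O(1)$. Since $|\mathcal T|=2^k$, (S2) shows that the entropy of $q$ is at most $k+O(1)$. Subtracting gives (2). ∎

## Proof of Theorem 3

Take a BQP problem outside PH, viewed as a QMA problem with no witness. Each yes-instance has the history that starts at $\psi_0=|0^\nu\rangle$.

First, we attach a samplable distribution to each state $\psi$ of such a history. Prepare $(|0\rangle|0^\nu\rangle+|1\rangle|\psi\rangle)/\sqrt2$. Choose the constant and quadratic coefficients of $f$ uniformly, and apply the corresponding controlled-$Z$ gates to the last $\nu$ qubits. Apply $H$ to all qubits and measure. Call the first outcome $e$, and use the others as the linear coefficients of $f$. This procedure has an exact polynomial-size circuit over $H$, $T$ and controlled-$Z$. Its output distribution is
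$$\pi_\psi(e,f)=2^{-\ell-2}\big(1+(-1)^{e+f(0)}\hat\psi(f)\big)^2,$$
so that
$$\hat\psi(f)=(-1)^{f(0)}2^\ell\big(\pi_\psi(0,f)-\pi_\psi(1,f)\big).\tag{S4}$$

Second, we obtain a weak separation. Let $\delta=\ell^{-33}$. If a factor graph is within distance $\delta$ of $\pi_\psi$, Lemma 1 gives $P$ with $\sum|P-\pi_\psi|\le3\delta$. Substituting $P$ in (S4) estimates $\hat\psi$ with mean absolute error at most $3\delta$. By Markov's inequality, the error is at most $\ell^{-16}$ on all but an $\ell^{-16}$ fraction of $f$.

If all the $\pi_\psi$ had such factor graphs of size bounded by one polynomial, Lemma 3 would put the problem in PH. So for infinitely many $\ell$ some $\pi=\pi_\psi$ has distance more than $\delta$ from every factor graph of size at most $\mathcal S=\ell^{\omega(1)}$. The inequality $d_{\rm TV}(p,\pi)^2\le1-\big(\sum\sqrt{p\pi}\big)^2$ shows that every such factor graph satisfies
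$$\sum_v\sqrt{p(v)\pi(v)}\le\sqrt{1-\delta^2}.\tag{S5}$$

Finally, we amplify by repetition; direct product theorems for other sampling models appear in [25]. Let $q=\pi^{\otimes m}$, and let $p$ be a factor graph of size at most $\mathcal S$ on blocks $v_1,\dots,v_m$. For each prefix of positive probability, $p(v_i\mid v_1,\dots,v_{i-1})$ is a factor graph of the same size: clamp the earlier blocks and hide the later ones. It therefore satisfies (S5). Summing over the blocks from last to first,
$$\mathrm{ov}(p,q)\le\sum_{v_1,\dots,v_m}\prod_{i=1}^m\sqrt{p(v_i\mid v_1,\dots,v_{i-1})\,\pi(v_i)}\le(1-\delta^2)^{m/2}.$$
Take $m=\ell^{\lceil68/\epsilon\rceil}$ and $n=m(\ell+1)$. The right side is at most $2^{-n^{1-\epsilon}}$, and $\mathcal S=n^{\omega(1)}$. ∎

## References

1. X. Gao, Z.-Y. Zhang and L.-M. Duan, *An efficient quantum algorithm for generative machine learning*, arXiv:1711.02038.
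2. X. Gao, E. R. Anschuetz, S.-T. Wang, J. I. Cirac and M. D. Lukin, *Enhancing generative models via quantum correlations*, arXiv:2101.08354.
3. M. J. Bremner, A. Montanaro and D. J. Shepherd, *Average-case complexity versus approximate simulation of commuting quantum computations*, arXiv:1504.07999.
4. A. Kurkin, R. Molteni and V. Dunjko, *Towards understanding quantum advantage in generative modeling*, arXiv:2612.02404.
5. R. Raz and A. Tal, *Oracle separation of BQP and PH*, STOC 2019.
6. S. Aaronson, A. Natarajan, A. Tal and A. Villanyi, *A relativizing MIP for BQP*, arXiv:2604.11952.
7. J. Jiang, *Local Hamiltonian problem with succinct ground state is MA-complete*, arXiv:2309.10155.
8. L. Trevisan and S. Vadhan, *Extracting randomness from samplable distributions*, FOCS 2000.
9. M. Ball, R. Shaltiel and J. Silbak, *Extractors for samplable distributions with low min-entropy*, ECCC TR24-204.
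10. A. Klivans and D. van Melkebeek, SIAM J. Comput. **31**, 1501 (2002).
11. S. Fenner, L. Fortnow and S. Kurtz, J. Comput. Syst. Sci. **48**, 116 (1994).
12. N. Schuch, M. M. Wolf, F. Verstraete and J. I. Cirac, arXiv:quant-ph/0611050; M. J. Bremner, R. Jozsa and D. J. Shepherd, arXiv:1005.1407.
13. S. Arora and B. Barak, *Computational Complexity: A Modern Approach* (Cambridge, 2009).
14. L. Stockmeyer, SIAM J. Comput. **14**, 849 (1985).
15. A. Schrijver, *Theory of Linear and Integer Programming* (Wiley, 1986).
16. S. Bravyi, D. Browne, P. Calpin, E. Campbell, D. Gosset and M. Howard, Quantum **3**, 181 (2019).
17. D. Gross, S. Nezami and M. Walter, Commun. Math. Phys. **385**, 1325 (2021); A. Dalzell, A. Harrow, D. Koh and R. La Placa, Quantum **4**, 264 (2020).
18. Y. Shi, Quantum Inf. Comput. **3**, 84 (2003); D. Aharonov, arXiv:quant-ph/0301040; M. McKague, Int. J. Quantum Inf. **11**, 1350001 (2013).
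19. C. Marriott and J. Watrous, Comput. Complexity **14**, 122 (2005).
20. S. Toda and M. Ogiwara, SIAM J. Comput. **21**, 316 (1992); J. Tarui, Theor. Comput. Sci. **113**, 167 (1993).
21. A. Siegel, SIAM J. Comput. **33**, 505 (2004).
22. V. Guruswami, C. Umans and S. Vadhan, J. ACM **56**(4), 20 (2009).
23. N. Nisan and A. Wigderson, J. Comput. Syst. Sci. **49**, 149 (1994).
24. O. Goldreich, N. Nisan and A. Wigderson, *On Yao's XOR-lemma*, ECCC TR95-050.
25. E. Chattopadhyay, J. Goodman and D. Zuckerman, *The space complexity of sampling*, ITCS 2022.
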